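# The price of a changing demand: Regret and anarchy of demand-weighted task offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in vehicular fog computing can learn where to offload with an exponential-weights bandit rule. Cho and Xiao let the client multiply its scores by a weight in $[1,r]$, with $r=2$, that grows with the size of the current task. Their multi-agent analysis holds this weight fixed. This work asks what happens when it varies from task to task. With $K$ candidate fog nodes and costs in $[0,1]$, the worst-case long-run regret per task is shown to be
$$1-(1+o(1))\sqrt{\frac{\log\log K}{\log r\,\log K}},\qquad K\to\infty,$$
and it is computed exactly, for every $K$, when there are two task sizes. The cost of a client nevertheless stays within a factor $2+\frac12\sqrt{\log r\log K}$ of the best node. For congestion costs of degree $d>0$, the worst-case price of total anarchy over populations of all sizes is of order $(\log r\log K)^{\max(1,d)/2}$. This loss needs no attacker: identical clients with a common periodic demand incur it in a game that they solve almost optimally under constant demand. The upper bounds rest on the fact that a certain entropy-weighted average of logit distributions is a gradient field.

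## I. Introduction

In vehicular fog computing, a client sends each computation task to one of the vehicular fog nodes (VFNs) in its range. It sees the delay of the node it chose and nothing else, so it has to spend some tasks on exploration. Since a large task is a costly experiment, several learning rules explore with small tasks and exploit with large ones [2], [5], [6].

The algorithm MIX-AALTO of Cho and Xiao [1], [2] does this in the adversarial setting. It keeps the scores of Exp3-IX [3], [4] and multiplies them, just before each selection, by a demand weight $\zeta\in[1,2]$ determined by the task size. In [1], many clients run this rule in a repeated unknown game. Their price of total anarchy (PoTA) is bounded by the robust price of anarchy plus a regret term, which is taken to vanish. The analysis fixes each client's weight over time and regards this as no loss of generality.

The purpose of the weight, however, is to change. This work asks: *how much can a client, and the system, lose because task sizes vary?* Any fixed weight only rescales the learning rate, so one might expect the loss to be a constant factor in a vanishing regret. The loss turns out to persist and to grow with the number of VFNs. The contributions are as follows.

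- This work determines the worst-case regret per task, including the sharp constant in its approach to $1$ as $K\to\infty$ (Proposition 1). For two task sizes it gives an exact formula for every $K$ (Proposition 2).
- This work proves a guarantee that survives every demand sequence: the client pays at most $2+\frac12\sqrt{\log r\log K}$ times the cost of the best VFN (Proposition 3). This order is attained even by an oblivious adversary (Corollary 1).
- This work determines the order of the worst-case PoTA for congestion costs of every degree $d>0$ (Propositions 4 and 5). The upper bound allows unequal candidate sets, transmission delays, learning rates and demands.

Section II gives background and earlier work, and Section III states the model. Sections IV and V treat a single client and the system. Section VI evaluates the formulas, and Section VII concludes. Longer proofs are in the Appendix.

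## II. Background and related work

### A. Background: regret and anarchy

In frame $\tau$ a client faces a cost vector $l(\tau)$ with entries in $[0,1]$. It selects a VFN $k'(\tau)$ and observes only the cost of that VFN. Its regret is
$$R(T)=\mathbb E\sum_{\tau\le T}l_{k'(\tau)}(\tau)-\min_k\mathbb E\sum_{\tau\le T}l_k(\tau).$$
In a game of $N$ clients, $l_{nk}(\tau)$ is what client $n$ would pay at VFN $k$, given the current choices of the others. If $C^*$ is the least total cost of any assignment, then
$$\mathrm{PoTA}(T)=\frac1{TC^*}\,\mathbb E\sum_{\tau\le T}\sum_n l_{nk_n'(\tau)}(\tau).$$
When regrets are sub-linear, smoothness arguments bound the long-run PoTA of polynomial congestion games by a constant depending only on the degree. The constant is $5/2$ for affine costs [7], [8].

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $K$, $r$ | Bounds on the number of candidate VFNs and on the demand weight |
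| $X$, $Y$ | $\log r$, $\log K$ |
| $\varepsilon_K$ | $\sqrt{(\log Y)/(XY)}$, for large $K$ |
| $\alpha_K$ | $2+\frac12\sqrt{XY}$ |
| $L$, $g_k$ | Score vector, and the gap $L_k-\min_jL_j$ |
| $\lVert D\rVert$ | The seminorm $\max_kD_k-\min_kD_k$ |

### B. Related work

Load-dependent exploration was analysed for stochastic bandits in [5], [6] and brought to adversarial bandits in [2]. The usual bounds for exponential weights require the multiplier of the cumulative cost to be non-increasing [9], [10]. The work in [11] studies how a learner should choose that multiplier, whereas here the environment moves it up and down. Mirror descent can also have linear regret merely because its step size decreases [12]. That is a different effect, and Lemma 2 shows that implicit exploration removes it.

On the system side, $\alpha$-approximate equilibria of linear congestion games have price of anarchy of order $\alpha^2$ [13]. Inserting Proposition 3 into that argument would give order $\log K$, while the correct order is $\sqrt{\log K}$. The work in [14] shows that multiplicative weights with a large effective step size can oscillate at high social cost. Here the step sizes vanish, and the demand drives the oscillation.

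The closest technical predecessor is [15]. It shows that a family of Gibbs distributions on $K$ states can be crossed in roughly $\sqrt{\log K}$ steps, provided that the steps are adapted to the family. The Cauchy–Schwarz estimate behind this is familiar from thermodynamic length [16], and the idea of dominating a family by one distribution comes from universal coding [17]. Those results concern a fixed family. A learner's scores move, so the dominating distribution must also be a gradient in the scores. Lemma 1 supplies such a distribution. The proof of Proposition 4 borrows a telescoping step from greedy load balancing [18].

## III. System model and problem formulation

### A. System model

Each client has a fixed set of at most $K$ candidate VFNs and offloads one task per frame. Because the sets are fixed, the score patching of [1] plays no role. The size of task $\tau$ determines a weight $\zeta(\tau)\in[1,r]$. We assume $1<r\le K$, which covers the case $r=2$ of [1]. Write
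$$p^\zeta_k(L)=\frac{e^{-\zeta L_k}}{\sum_je^{-\zeta L_j}}.$$

**Algorithm 1** (MIX-AALTO [1], [2]). Start from $L(1)=0$. In frame $\tau$:

1. Draw $k'$ from $p=p^{\zeta(\tau)}(L(\tau))$.
2. Add $\eta_\tau l_{k'}(\tau)/(p_{k'}+\gamma_\tau)$ to the score of $k'$.

Here $\eta_\tau=\eta/\sqrt\tau$ and $\gamma_\tau=\gamma/\sqrt\tau$. The constants $\eta,\gamma>0$ are arbitrary and may depend on $K$. They may differ between clients within a fixed compact subset of $(0,\infty)^2$.

Two elementary bounds will be used throughout:
$$\frac{e^{-rg_k}}K\le p_k^\zeta(L)\le e^{-g_k},\qquad \big|\langle p^\zeta(L+D)-p^\zeta(L),l\rangle\big|\le r\|D\|.\tag{1}$$
The second holds for every cost vector $l$, because the directional derivative is $-\zeta\,\mathrm{Cov}(D,l)$.

### B. Problem formulation

For a single client, an *environment* chooses $\zeta(\tau)$ and $l(\tau)$ using the past and its own randomness, but not the current draw. Let $\mathbb E_\tau$ denote expectation over that draw alone. The first quantity of interest is
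$$\rho_K=\limsup_{T\to\infty}\ \sup_{\text{environments}}R(T)/T.$$

The second is the PoTA of the offloading game with unit costs
$$l_{nk}=b_{nk}+a_kc_k^{\,d}\in[0,1],\qquad a_k,b_{nk}\ge0,\quad d>0.\tag{2}$$
Here $b_{nk}$ is a transmission delay and $c_k$ is the number of clients at VFN $k$. Equal processor sharing gives $d=1$, and the sharing rule simulated in [1] gives $d=1/2$. As in [1], costs are per bit, so task sizes affect the outcome only through the selection rule.

## IV. Demand-weighted learning of a single client

### A. Shadow strategies

We compare the client with a strategy that reads the same scores, ignores the demand, and has no regret.

**Definition 1.** A *potential* is a function $\Phi$ of the scores such that $\Phi(L)-\min_kL_k$ is bounded, $\pi=\nabla\Phi$ is Lipschitz, and each $\pi(L)$ is a mixture of the vectors $p^\zeta(L)$, $\zeta\in[1,r]$. We call $\pi$ its *shadow strategy* and $s(\tau)=\langle\pi(L(\tau)),l(\tau)\rangle$ the *shadow cost*.

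Convex combinations of potentials are potentials. Let
$$F_\zeta(L)=-\frac1\zeta\log\sum_ke^{-\zeta L_k},\qquad h_\zeta=\zeta^2\,\mathrm{Var}_{k\sim p^\zeta}(L_k),$$
and let $H_\zeta$ be the entropy of $p^\zeta(L)$.

**Lemma 1.** (Entropy potential) Every fixed mixture of the $F_\zeta$ is a potential, in particular $\Phi_0=\frac1X\int_1^rF_\zeta\frac{d\zeta}\zeta$. So is
$$\Phi_1=F_1+\frac1{2Y}\int_1^r\frac{H_\zeta^2}{\zeta^2}\,d\zeta,$$
and
$$Y\,\nabla\Phi_1=(Y-H_1)p^1+H_rp^r+\int_1^rp^\zeta h_\zeta\frac{d\zeta}\zeta.\tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 1.** The measure $h_\zeta\,d\zeta/\zeta$ equals $-dH_\zeta$. Thus (3) puts its mass on the weights at which the client's choice loses entropy. These weights move with $L$, yet the mixture remains a gradient.

**Lemma 2.** (Shadow regret) For every potential there is a deterministic sequence $\omega_\tau\to0$ such that, in every environment,
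$$\big|\mathbb E_\tau[\Phi(L(\tau+1))-\Phi(L(\tau))]-\eta_\tau s(\tau)\big|\le\eta_\tau\omega_\tau.\tag{4}$$
Moreover, uniformly over environments,
$$\mathbb E\sum_{\tau\le T}s(\tau)\le\min_k\mathbb E\sum_{\tau\le T}l_k(\tau)+o(T).$$

*Proof.* See Appendix B. ∎

**Lemma 3.** (Covering)

(a) Some potential satisfies $p_k^\zeta(L)\le\alpha_K\pi_k(L)$ for all $L,\zeta,k$.

(b) For fixed $r$ and $K\to\infty$, there are potentials with
$$\inf_{L,\zeta}\sum_k\min\{p_k^\zeta(L),\pi_k(L)\}\ge(1-o(1))\varepsilon_K.$$

*Proof.* See Appendix C. ∎

### B. Worst-case regret

If all VFNs have the same mean cost, the scores hardly move. The demand still moves the client, and the environment can place the cost where the client is about to go.

**Lemma 4.** (Holding the scores) Fix a score vector $L^*$, a random pair $(\zeta,l)$ and $\delta>0$. There is an environment whose weights are independent copies of $\zeta$ and for which
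$$\liminf_{T\to\infty} R(T)/T\ge\mathbb E\langle p^\zeta(L^*),l\rangle-\max_k\mathbb El_k-\delta.$$

*Proof.* See Appendix D. ∎

**Lemma 5.** (Ladder) Let $m\ge2$ and $B=\lfloor K^{1/m}\rfloor\ge2$. Put
$$\zeta_j=r^{1-j/(m-1)}\quad(0\le j<m),\qquad \sigma=\big(1-e^{-X/(2m-2)}\big)\log B.$$
There is a partition $S_0,\dots,S_{m-1}$ of the $K$ VFNs, and a score vector $L^*$ constant on each part, such that at $L^*$
$$p^{\zeta_j}(S_i)\le e^{-\sigma|i-j|},\qquad p^{\zeta_j}(S_j)\ge1-\frac2{e^\sigma-1}.$$
The last bound also holds for $p^\zeta(S_j\cup S_{j+1})$ when $\zeta\in[\zeta_{j+1},\zeta_j]$. If $r$ is fixed, $m\to\infty$ and $m=o(Y)$, then $\sigma\sim XY/(2m^2)$.

*Proof.* See Appendix E. ∎

**Proposition 1.** (Regret per task) For fixed $r>1$ and $K\to\infty$,
$$\rho_K=1-(1+o(1))\sqrt{\frac{\log\log K}{\log r\,\log K}}.$$

*Proof.* For every cost vector, $\langle p^\zeta-\pi,l\rangle\le1-\sum_k\min\{p_k^\zeta,\pi_k\}$. Lemmas 2 and 3(b) give the upper bound.

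For the lower bound, fix $\delta\in(0,1)$ and take the ladder with $m=\lfloor(1-\delta)/\varepsilon_K\rfloor$. Then $\sigma\sim(\log Y)/(2(1-\delta)^2)$, so $e^{-\sigma}=o(\varepsilon_K)$. Choose $j$ uniformly, set $\zeta=\zeta_j$, and let $l$ be the indicator of $S_j$. Lemma 4 gives $\rho_K\ge1-1/m-o(\varepsilon_K)$. Let $\delta\to0$. ∎

**Remark 2.** The adversary need only see the task sizes. If the weights are independent and uniform on $[1,2]$, it can charge $S_j\cup S_{j+1}$ whenever $\zeta\in[\zeta_{j+1},\zeta_j]$. Each VFN then has mean cost $O(1/m)$, and Lemma 4 still gives regret $1-O(\varepsilon_K)$ per task.

**Proposition 2.** (Two task sizes) If the weights are restricted to $\{1,r\}$, the worst-case regret per task equals
$$\frac12\max_{0\le a\le1}\left[\frac{a^r}{a^r+(K-1)^{1-r}(1-a)^r}-a\right].\tag{5}$$
For $K=2$ this is also the unrestricted value $\rho_2$.

*Proof.* See Appendix F. ∎

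**Proposition 3.** (Cost ratio) Uniformly over environments,
$$\mathbb E\sum_{\tau\le T}l_{k'(\tau)}(\tau)\le\Big(2+\tfrac12\sqrt{\log r\log K}\Big)\min_k\mathbb E\sum_{\tau\le T}l_k(\tau)+o(T).$$

*Proof.* By Lemma 3(a), the expected cost of a frame is at most $\alpha_Ks(\tau)$. Apply Lemma 2. ∎

**Remark 3.** (Harmless demand) Suppose that $\zeta(\tau)$ has a fixed law $\mu$ conditionally on the past and on $l(\tau)$. Lemma 2 with $\Phi=\int F_\zeta\,d\mu$ then gives $R(T)=o(T)$. This covers constant weights, and games in which each client draws its weights independently from its own fixed law. The losses above come from correlation between demand and cost.

## V. Efficiency analysis

In a game, a common demand creates this correlation, because it sends many clients to the same VFNs at the same time.

### A. Upper bound on the PoTA

To improve on the bound for approximate equilibria, we use one more property of Algorithm 1. The VFN it selects may be expensive now, but it has not been expensive recently. Fix $W\ge1$, and call $I$ a *block* if it consists of $\lceil W\sqrt{t_0}\rceil$ consecutive frames starting at $t_0$.

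**Lemma 6.** (Recent cost) For every potential, block $I$ and frame $t\in I$,
$$\mathbb E\sum_{\tau=t_0}^tl_{k'(t)}(\tau)\le\mathbb E\sum_{\tau\in I}s(\tau)+|I|\big(O(W^{-1/2})+o(1)\big).$$
Here $o(1)$ refers to $t_0\to\infty$ with $W$ fixed. Both error terms are uniform over $t$ and over environments.

*Proof.* See Appendix G. ∎

**Proposition 4.** (PoTA, upper bound) In every game (2), under arbitrary demands,
$$\mathrm{PoTA}(T)\le B_d\,\alpha_K^{\max(1,d)}+\frac N{C^*}\,e_T.$$
The constant $B_d$ depends only on $d$. The sequence $e_T\to0$ depends only on $K$, $r$ and the range of $(\eta,\gamma)$.

*Proof.* See Appendix H. ∎

### B. Convergence of a large population

Let $\Gamma_N$ have $N$ clients with the same $\eta,\gamma$, the same $K$ VFNs and the same periodic weights. The costs are
$$l_{nk}=\nu\Big(\frac{c_k}{Nv_k}\Big)^d,$$
where $v_k>0$ is the speed of VFN $k$ and $\nu>0$ is a cost scale. Neither depends on $N$ or $T$.

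Write $\mathrm{av}$ for the average over the weights in one period. Call $L^*$ *balanced* if
$$G_k(L^*):=\mathrm{av}\big[(p_k^\zeta(L^*)/v_k)^d\big]$$
is the same for all $k$.

The *limit client* is a single client facing the deterministic costs $l_k(\tau)=\nu(x_k(\tau)/v_k)^d$, where $x(\tau)=\mathbb E\,p^{\zeta(\tau)}(L(\tau))$ is its own mean strategy. This defines $x(\tau)$ recursively.

**Lemma 7.** (Population dynamics) For each $\tau$, the load fractions $c(\tau)/N$ in $\Gamma_N$ converge in probability to $x(\tau)$ as $N\to\infty$. If $L^*$ is balanced, then for small $\nu$,
$$\limsup_{\tau\to\infty}\max_k\big|x_k(\tau)-p_k^{\zeta(\tau)}(L^*)\big|=O(\sqrt\nu).$$

*Proof.* See Appendix I. ∎

By convexity, optimal load fractions are proportional to speeds, so $C^*/N\to\nu(\sum_kv_k)^{-d}$. Hence $\lim_N\mathrm{PoTA}(T)$ is, for all large $T$, within $O(\sqrt\nu)$ of
$$\Pi=\Big(\sum_kv_k\Big)^d\sum_k\frac{\mathrm{av}\big[p_k^\zeta(L^*)^{1+d}\big]}{v_k^d}.\tag{6}$$

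**Proposition 5.** (PoTA, lower bound) Fix $d>0$, $r>1$ and $\delta>0$. For all large $K$ there are speeds, a cost scale and a periodic demand such that, in $\Gamma_N$,
$$\liminf_{T\to\infty}\lim_{N\to\infty}\mathrm{PoTA}(T)\ge b_d\,(\log r\log K)^{\max(1,d)/2},$$
where $b_d>0$ depends only on $d$. In the same games, any common constant weight gives $\limsup_T\lim_N\mathrm{PoTA}(T)\le1+\delta$.

*Proof.* See Appendix J. ∎

**Remark 4.** In these games $N/C^*$ is bounded, so the error term in Proposition 4 vanishes uniformly in $N$. The two propositions therefore match up to a factor depending on $d$. The lower bound lets the population grow first. A fixed population may eventually break its symmetry, as in [19], and for that order of limits only the upper bound is claimed.

**Corollary 1.** (Oblivious adversary) For every $K\ge2$ and every non-constant periodic demand, some deterministic cost sequence gives Algorithm 1 linear regret. For large $K$, some deterministic environment forces a cost ratio $\Omega(\sqrt{\log r\log K})$.

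*Proof.* Take $d=1$, a non-constant $L^*$ and $v_k=\mathrm{av}[p_k^\zeta(L^*)]$. Then $L^*$ is balanced. For the limit client, each VFN has long-run mean cost $\nu(1+O(\sqrt\nu))$, while the client pays $\nu(\Pi+O(\sqrt\nu))$. Here
$$\Pi=1+\sum_k\frac{\mathrm{av}\big[(p_k^\zeta(L^*)-v_k)^2\big]}{v_k}>1.\tag{7}$$
Choose $\nu$ small. For the second claim, use the scores and demand of Appendix J. ∎

Thus the sub-linear regret invoked in [1] does not extend to varying weights, even against an oblivious adversary.

## VI. Numerical illustration

The asymptotics in $K$ are slow, but the loss is already visible at small sizes. The values below come from the formulas with $r=2$; no simulation is involved.

| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Regret per task (5) | 0.075 | 0.112 | 0.153 | 0.204 | 0.334 |

For $K=2$, substituting $t=2a-1$ turns the bracket in (5) into $t/(1+t^2)-t/2$. Its maximum is at $t=(\sqrt5-2)^{1/2}$, so $\rho_2=\frac14\big(\frac{1+\sqrt5}2\big)^{-5/2}$.

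For the system, take ten VFNs, as in the simulations of [1], and $d=1$. Give one VFN 60% of the total speed and divide the rest equally. If small and large tasks alternate, the balanced scores send 40% and 80% of the clients to the fast VFN in turn. Equation (7) gives $\Pi=7/6$, against $\Pi=1$ for constant demand.

## VII. Conclusion

This work quantified the effect of letting task sizes set the temperature of an exponential-weights offloading rule. The worst-case regret becomes linear, and what remains is a cost ratio of order $\sqrt{\log K}$. In large congested populations, a shared demand pattern raises the worst-case PoTA to order $(\log K)^{\max(1,d)/2}$. The sharp constant in the cost ratio, and the long-run PoTA of a fixed population, remain open.

## Appendix

### A. Proof of Lemma 1

Direct differentiation gives
$$\nabla F_\zeta=p^\zeta,\qquad\partial_\zeta F_\zeta=H_\zeta/\zeta^2,\qquad\partial_\zeta H_\zeta=-h_\zeta/\zeta.$$
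The first two identities imply $\nabla H_\zeta=\zeta^2\partial_\zeta p^\zeta$. Hence
$$Y\nabla\Phi_1=Yp^1+\int_1^rH_\zeta\,\partial_\zeta p^\zeta\,d\zeta,$$
and integration by parts gives (3). The coefficients in (3) are non-negative and total $(Y-H_1)+H_r+(H_1-H_r)=Y$.

Boundedness follows from $0\le\min_kL_k-F_\zeta\le Y$ and $0\le H_\zeta\le Y$. Finally,
$$|\partial_{L_j}p_k^\zeta|\le rp_k^\zeta,\qquad\partial_{L_k}H_\zeta=\zeta p_k^\zeta(H_\zeta+\log p_k^\zeta).$$
So the first two derivatives of $F_\zeta$ and $H_\zeta$ in $L$ are uniformly bounded, and the gradients are Lipschitz.

### B. Proof of Lemma 2

Put $\theta_k=p_k/(p_k+\gamma_\tau)$. The expected increment of $\Phi$ is $\eta_\tau\sum_kl_k\theta_k\tilde\pi_k$, where $\tilde\pi_k$ is the mean of $\pi_k$ along the update made if $k$ is drawn. The gap $g_k$ does not decrease along this update.

Let $g=(\log\tau)/(4r)$. If $g_k\ge g$, then $\pi_k$ and $\tilde\pi_k$ are at most $e^{-g}$ by (1). If $g_k<g$, then $p_k\ge\tau^{-1/4}/K$, so $1-\theta_k$ and $|\tilde\pi_k-\pi_k|$ are $O(\tau^{-1/4})$. This proves (4).

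The gap $g_k$ grows only when $k$ is drawn, and then by at most $\eta/\gamma$. By (1), the probability that $k$ is drawn in some frame up to $T$ while $g_k\ge2\log T$ is at most $1/T$. Therefore $\mathbb Eg_k(\tau)\le2\log T+2\eta/\gamma$ for $\tau\le T+1$.

It follows that $u_\tau=\mathbb E[L_k(\tau)-\Phi(L(\tau))]$ is $O(\log T)$ in this range. The expected increment of $L_k$ is at most $\eta_\tau l_k$, so
$$\mathbb E[s(\tau)-l_k(\tau)]\le\omega_\tau+(u_\tau-u_{\tau+1})/\eta_\tau.$$
Summation by parts bounds the total by $\sum_{\tau\le T}\omega_\tau+O(\sqrt T\log T)=o(T)$.

### C. Proof of Lemma 3

Fix $L$ and use the variable $t=\log\zeta\in[0,X]$. Primes and integrals refer to $t$.

**(a)** Define $\Phi$ by $\alpha_K\Phi=F_1+F_r+\frac14\sqrt{XY}(\Phi_0+\Phi_1)$. Let $f(t)=p_k^\zeta$ and $\lambda=\sqrt{Y/X}\ge1$. By (3),
$$\alpha_K\pi_k\ge f(0)+f(X)+\frac\lambda4\int f+\frac1{4\lambda}\int fh.\tag{8}$$
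If the maximum $M$ of $f$ is at an endpoint, we are done. Otherwise $f'(0)\ge0\ge f'(X)$, because $\log p_k^\zeta$ is concave in $\zeta$.

From $(\log f)'=H+\log f$ and $H'=-h$ we get $fh=f'-f''+f'^2/f$. Thus $\int fh\ge\int f'^2/f-f(0)$. Also,
$$\lambda\int f+\frac1\lambda\int\frac{f'^2}f\ge2\int|f'|\ge2\big(2M-f(0)-f(X)\big).$$
Substituting both bounds into (8) gives $\alpha_K\pi_k\ge M$.

**(b)** Fix $\delta\in(0,1/4)$, write $\varepsilon=\varepsilon_K$, and take
$$\Phi=\delta(F_1+F_r)+(\tfrac12-\delta)(\Phi_0+\Phi_1).$$
Implicit constants below depend only on $r$ and $\delta$.

Fix $\zeta_*=e^{t_*}$. Let $S=\{k:p_k^{\zeta_*}>\pi_k\}$ and $f(t)=p^\zeta(S)$. The sum to be bounded is $\pi(S)+1-f(t_*)$, and we may assume it is at most $\varepsilon$. For large $K$ this gives
$$f(t_*)\ge1-\varepsilon,\qquad f(0),f(X)\le\varepsilon/\delta<\tfrac12.$$
In particular, $S$ and its complement are non-empty.

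Let $u=\log(f/(1-f))$. Let $H_S,h_S$ and $H_{S^c},h_{S^c}$ be the quantities $H,h$ for the conditional distributions on $S$ and $S^c$. Differentiation and the law of total variance give
$$u'=u+H_{S^c}-H_S,\qquad u''=u'+h_S-h_{S^c},$$
$$h=fh_S+(1-f)h_{S^c}+f(1-f)u'^2.$$
Define $J=\frac12\big(f^2u'+f+\log(1-f)\big)$. Since $f'=f(1-f)u'$,
$$J'=f^2(1-f)u'^2+\tfrac12f^2(h_S-h_{S^c})\le fh.\tag{9}$$
Since $|u'|\le Y+|u|$, both $|J(0)|$ and $|J(X)|$ are $O(\varepsilon^2Y+1)=O(\log Y)$.

Put $\Lambda=\log\frac{1-\varepsilon}\varepsilon\sim\frac12\log Y$ and $\Lambda_0=\log\frac{1-\delta}\delta$. Let $t_*+a$ be the first point to the right of $t_*$ at which $u=\Lambda_0$. Apply the mean value theorem between this point and the last earlier point at which $u=\Lambda$. It gives $t_1>t_*$ with
$$\Lambda_0\le u(t_1)\le\Lambda,\qquad u'(t_1)\le-(\Lambda-\Lambda_0)/a.$$
By (9),
$$\int_{t_*}^Xfh\ge J(X)-J(t_1)\ge(1-\delta)^2\frac{\Lambda-\Lambda_0}{2a}-O(\log Y).$$
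Also $\int_{t_*}^Xf\ge(1-\delta)a$. The inequality of arithmetic and geometric means now yields
$$\int_{t_*}^X\Big(\frac fX+\frac{fh}Y\Big)\ge(1-\delta)^2\sqrt{\frac{2(\Lambda-\Lambda_0)}{XY}}-O\Big(\frac{\log Y}Y\Big)=\big((1-\delta)^2-o(1)\big)\varepsilon.$$

The same bound holds on $[0,t_*]$. There the corresponding point $t_1$ has $u'(t_1)\ge(\Lambda-\Lambda_0)/a$, and we use $J(t_1)-J(0)$. The term $\log(1-f(t_1))$ is $O(\log Y)$ because $u(t_1)\le\Lambda$.

Adding the two sides and using (3) gives $\pi(S)\ge(1-2\delta)\big((1-\delta)^2-o(1)\big)\varepsilon$, uniformly in $L$ and $\zeta_*$. Let $\delta\to0$ sufficiently slowly with $K$.

### D. Proof of Lemma 4

Replace each $l_k$ by a convex combination of $l_k$ and $1$ so that all coordinates have mean $\max_j\mathbb El_j$. This only raises the client's cost.

Let $D=L-L^*$. In every frame, draw a fresh copy of $(\zeta,l)$ and use its weight. If $\|D\|\le\delta/r$, use its cost vector too. Otherwise call the frame *corrective*, and charge $1$ at a VFN minimizing $D_k$ and $0$ elsewhere.

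Let $V=\frac12\sum_k(D_k-\bar D)^2$, where $\bar D$ is the mean coordinate. Raising $L_k$ by $y$ raises $V$ by at most $y(D_k-\bar D)+y^2/2$.

In an ordinary frame all selection probabilities are bounded below. Given the past, the mean increments of all scores then agree up to $O(1/\tau)$. So the mean increment of $V$ is at most $O(1/\tau)$.

In a corrective frame, the charged VFN has gap at most $\|L^*\|$, so its probability is bounded below. It also has $D_k-\bar D\le-\delta/(rK)$. The mean increment of $V$ is then at most $-c/\sqrt\tau+O(1/\tau)$ for some $c>0$.

Since $V\ge0$, the expected number of corrective frames up to $T$ is $O(\sqrt T\log T)$. Applying (1) in the remaining frames proves the lemma.

### E. Proof of Lemma 5

Give $S_i$ size $n_i=B^i$ for $i\le m-2$, and put the remaining VFNs in $S_{m-1}$. Then $n_{i+1}/n_i\ge B$ for all $i$. Let the score on $S_{i+1}$ exceed that on $S_i$ by $\log(n_{i+1}/n_i)/\sqrt{\zeta_i\zeta_{i+1}}$. Then
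$$\log\frac{p^\zeta(S_{i+1})}{p^\zeta(S_i)}=\Big(1-\frac\zeta{\sqrt{\zeta_i\zeta_{i+1}}}\Big)\log\frac{n_{i+1}}{n_i}.$$
This is at most $-\sigma$ for $\zeta\ge\zeta_i$, and at least $\sigma$ for $\zeta\le\zeta_{i+1}$. Multiplying ratios and summing geometric series gives the bounds. The last claim follows from $\log B\sim Y/m$.

### F. Proof of Proposition 2

Use $\Phi=(F_1+F_r)/2$. By Lemma 2, the regret per task is at most half the largest total variation distance between $p^1(L)$ and $p^r(L)$.

We have $p_k^r\propto(p_k^1)^r$. For a non-empty proper set $S$ with $p^1(S)=a$,
$$\sum_{k\in S}(p_k^1)^r\le a^r,\qquad\sum_{k\notin S}(p_k^1)^r\ge(K-1)^{1-r}(1-a)^r.$$
So $p^r(S)-p^1(S)$ is at most the bracket in (5). Equality holds when $S$ is one VFN and the other $K-1$ have equal scores.

Apply Lemma 4 to these scores. With probability $1/2$ take $\zeta=r$ and charge $1$ on $S$; otherwise take $\zeta=1$ and charge $1$ on its complement. This gives the matching lower bound.

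For $K=2$, every $p^\zeta$ lies between $p^1$ and $p^r$, so the upper bound covers all weights.

### G. Proof of Lemma 6

On the block, $\eta_\tau=(1-o(1))\eta_{t_0}$ and $\eta_{t_0}|I|=\Theta(W)$. Let
$$Z=L_{k'(t)}(t)-\min_kL_k(t_0)\ge0.$$
By (1), the expected gap of the VFN drawn at time $t$ is at most $K$. Since $\Phi-\min_kL_k$ is bounded, (4) gives
$$\mathbb EZ\le\eta_{t_0}\mathbb E\sum_{\tau\in I}s(\tau)+O(1)+o(1).\tag{10}$$
In particular, $\mathbb EZ=O(W)$.

Scores never decrease, so the gap of $k'(t)$ was at most $Z$ throughout $[t_0,t]$. On that interval, therefore,
$$1-\theta_{k'(t)}(\tau)\le\xi:=\min\{1,\gamma_{t_0}Ke^{rZ}\}.$$
Markov's inequality for $Z$ gives $\mathbb E\xi=o(1)$.

For each fixed $k$, the quantity
$$M_k=L_k(t)-L_k(t_0)-\sum_{\tau=t_0}^{t-1}\eta_\tau\theta_k(\tau)l_k(\tau)$$
is a sum of martingale differences, and $\mathbb EM_k^2\le\sum_{\tau\in I}\eta_\tau^2/\gamma_\tau=O(W)$. Hence $\mathbb E\max_k|M_k|=O(\sqrt W)$.

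On every sample path,
$$\sum_{\tau=t_0}^{t-1}\eta_\tau l_{k'(t)}(\tau)\le Z+\max_k|M_k|+\xi\,\eta_{t_0}|I|.$$
Take expectations, use (10), and divide by $\eta_{t_0}$. The term $\tau=t$ adds at most $1$.

### H. Proof of Proposition 4

Give each client the potential of Lemma 3(a). Fix $W$ and cut time into consecutive blocks. An unfinished block has $o(T)$ frames, so assume that $T$ ends a block.

For $t$ in a block $I$ starting at $t_0$, put
$$y_k(t)=\frac1{|I|}\sum_{\tau=t_0}^tc_k(\tau)^d,$$
and let $\bar y_k(t)$ be the value of $y_k$ at the end of that block. Write
$$\mathcal A[\phi]=\frac1T\,\mathbb E\sum_{t\le T}\sum_ka_k\phi_k(t).$$
This is an integral against a positive measure, so Hölder's inequality applies to it.

Let $\bar C$ be the expected total cost per frame, and let $c^*$ be the loads of an optimal assignment. Choose $\delta=O(W^{-1/2})+o(1)$ to cover the average errors per frame in Lemmas 2 and 6. Set
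$$S=\frac1T\,\mathbb E\sum_{t\le T}\sum_ns_n(t)+N\delta.$$
In terms of the realized loads,
$$a_kc_k^d\le l_{nk}\le b_{nk}+2^da_k(c_k^d+1).$$
Summing Lemmas 3(a), 6 and 2 over the clients gives, respectively,
$$\mathcal A[c^{d+1}]\le\bar C\le\alpha_KS,\qquad\mathcal A[cy]\le S,\tag{11}$$
$$S\le2^d\big(C^*+\mathcal A[c^*\bar y]\big)+2N\delta.\tag{12}$$
In (12), each client is compared with its VFN in the optimal assignment.

Let $Q=\mathcal A[\bar y^{1+1/d}]$. Telescoping the convex function $y^{1+1/d}$ over each block gives
$$Q\le(1+1/d)\,\mathcal A[c^dy^{1/d}].$$
By Hölder's inequality and (11),
$$\mathcal A[c^dy^{1/d}]\le\begin{cases}\mathcal A[cy]^{1/d}\,\mathcal A[c^{d+1}]^{1-1/d}\le\alpha_K^{1-1/d}S,&d\ge1,\\[2pt]\mathcal A[cy]^d\,\mathcal A[y^{1+1/d}]^{1-d}\le S^dQ^{1-d},&d<1.\end{cases}$$
In both cases $Q^d\le O_d(1)\,\alpha_K^{(d-1)_+}S^d$.

Hölder's inequality also gives $\mathcal A[c^*\bar y]\le(C^*Q^d)^{1/(d+1)}$. By Young's inequality,
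$$2^d\mathcal A[c^*\bar y]\le S/2+O_d(1)\,\alpha_K^{(d-1)_+}C^*.$$
Now (12) yields $S\le B_d\alpha_K^{(d-1)_+}C^*+4N\delta$, and (11) yields
$$\bar C\le B_d\alpha_K^{\max(1,d)}C^*+4\alpha_KN\delta.$$
The error $\delta$ is uniform over games and demands. Letting $W\to\infty$ sufficiently slowly with $T$ completes the proof.

### I. Proof of Lemma 7

Clients with the same past choices have the same scores, and these scores are continuous in the past load fractions. Current draws are conditionally independent. By induction on $\tau$ and the law of large numbers, the fraction of clients with any given history converges in probability to the probability of that history for the limit client. This proves the first claim.

For the second, define deterministic scores by $\bar L(1)=0$ and
$$\bar L_k(\tau+1)=\bar L_k(\tau)+\eta_\tau l_k(\tau)\frac{\bar p_k}{\bar p_k+\gamma_\tau},\qquad\bar p=p^{\zeta(\tau)}(\bar L(\tau)).$$
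For the limit client, put
$$D=L-\bar L,\qquad\lambda=\nu^{-1/2},\qquad V=\sum_{j,k}e^{\lambda(D_j-D_k)}.$$
Below, positive constants $c,C,C_1,C_2$ are independent of $\nu$ and $\tau$. They depend on $L^*$ only through a bound on $\|L^*\|$, and on the demand only through $r$ and its period $P$.

We prove by induction that, for small $\nu$,
$$\|\bar L(\tau)-L^*\|\le\|L^*\|+1,\qquad\mathbb EV(\tau)\le C_2.\tag{13}$$
The first bound gives $\bar p_k\ge p_0$ for a constant $p_0>0$. The second, with Jensen's inequality, gives $\mathbb E\|D\|\le\sqrt\nu\log C_2$. By (1),
$$|x_k-\bar p_k|\le r\sqrt\nu\log C_2\le p_0/2.\tag{14}$$
Thus $c\nu\le l_k\le C\nu$, with constants that do not involve $C_2$.

**i) Fluctuations.** Let
$$u_k=\frac1{\bar p_k+\gamma_\tau}-\frac1{p_k+\gamma_\tau}.$$
The increments of $D$ satisfy
$$|\Delta D_k|\le C\nu,\qquad\mathbb E_\tau\Delta D_k=\frac{\eta\gamma\,l_ku_k}\tau,\qquad\mathbb E_\tau(\Delta D_k)^2\le\frac{C\nu^2(1+|u_k|)}\tau.$$
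We can write $p_k=\bar p_ke^{-\zeta(D_k-D_*)}$ for some $D_*\in[\min D,\max D]$. So $u_k$ has the sign of $D_*-D_k$. With $z_k=|D_k-D_*|$,
$$c\min\{z_k,1\}\le|u_k|\le Cz_ke^{rz_k}.$$

Let $w_k^\pm=e^{\pm\lambda D_k}/\sum_je^{\pm\lambda D_j}$ and $A=\sum_k(w_k^++w_k^-)|u_k|$. The largest and smallest coordinates of $D$ show that $A\ge c\min\{\|D\|,1\}$.

If a term $w_k^+u_k$ or $-w_k^-u_k$ is positive, its weight is at most $e^{-\lambda z_k}$. For $\lambda\ge2r$, such a term is at most $C/\lambda$. Hence
$$\sum_k(w_k^+-w_k^-)l_ku_k\le\nu(C/\lambda-cA).$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E_\tau\Delta V\le\frac{\nu V}\tau\big[C(1+A)-c\lambda A\big].$$

For small $\nu$, the bracket is always at most $C$. It is at most $-1$ whenever $\lambda\|D\|\ge C_1$, for a suitable $C_1$. When $\lambda\|D\|<C_1$, we have $V\le K^2e^{C_1}$. Therefore
$$\mathbb E_\tau\Delta V\le\frac\nu\tau(C_2-V),\qquad C_2=(C+1)K^2e^{C_1}.$$
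Since $V(1)=K^2$, this propagates the second bound in (13).

**ii) Mean motion.** Consider a period starting at $\tau$, and put $\kappa_\tau=\nu P\eta_\tau$. Within the period $\bar L$ moves by $O(\nu)$. By (14),
$$\bar L(\tau+P)=\bar L(\tau)+\kappa_\tau\big[G(\bar L(\tau))+O(\sqrt\nu+\tau^{-1/2})\big].$$
On the convex region in (13), the Jacobian of $G$ has zero row sums. Its off-diagonal entries, $\mathrm{av}[d\,\zeta\,p_j^\zeta(p_k^\zeta/v_k)^d]$, lie in $[c,C]$.

Put $E=\bar L-L^*$, and let $\mathcal J$ be the Jacobian averaged over the segment from $L^*$ to $\bar L$. Then $G(\bar L)=G(L^*)+\mathcal JE$, and $G(L^*)$ is a constant vector. The matrix $\mathrm{Id}+\kappa_\tau\mathcal J$ is stochastic, with all entries at least $c\kappa_\tau$. Consequently,
$$\|E(\tau+P)\|\le(1-c\kappa_\tau)\|E(\tau)\|+C\kappa_\tau(\sqrt\nu+\tau^{-1/2}).$$

For $\tau\ge1/\nu$ we have $\tau^{-1/2}\le\sqrt\nu$. The terms $\kappa_\tau\tau^{-1/2}$ before that time sum to $O(\nu\log(1/\nu))$. So $\|E\|\le\|L^*\|+C\sqrt\nu$ at the start of each period and within it, which closes the induction.

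Since $\sum\kappa_\tau=\infty$, the recursion also gives $\limsup\|E(\tau)\|=O(\sqrt\nu)$. The lemma follows from (1) and (14).

### J. Proof of Proposition 5

Take the ladder with $m=\lfloor\sqrt{XY}/3\rfloor$. For large $K$ we have $\sigma\ge2$. Writing $P_i(\zeta)=p^\zeta(S_i)$ at $L^*$, Lemma 5 gives
$$P_i(\zeta_i)\ge\tfrac12,\qquad\sum_jP_i(\zeta_j)^d\le A_d:=\sum_{n\in\mathbb Z}e^{-2d|n|}.$$
For any periodic demand, the speeds $v_k=\mathrm{av}[p_k^\zeta(L^*)^d]^{1/d}$ make $L^*$ balanced. Since $p^\zeta$ is uniform within each part, (6) becomes
$$\Pi=\Big(\sum_i\mathrm{av}[P_i^d]^{1/d}\Big)^d\ \sum_i\frac{\mathrm{av}[P_i^{1+d}]}{\mathrm{av}[P_i^d]}.$$

For $d\ge1$, let a period contain each $\zeta_j$ once. The first factor is at least $2^{-d}m^{d-1}$, and each of the $m$ ratios is at least $2^{-1-d}/A_d$. Thus $\Pi=\Omega_d(m^d)$.

For $d<1$, add $m$ further copies of $\zeta_0$ to the period. The first factor is at least $\mathrm{av}[P_0^d]\ge2^{-1-d}$. For each $i\ge m/2$, the ratio is at least
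$$\frac{2^{-1-d}}{A_d+me^{-dm}}\ge\frac{2^{-1-d}}{A_d+1/d}.$$
Thus $\Pi=\Omega_d(m)$.

With the same speeds and a constant weight $\zeta$, the vector $(-\zeta^{-1}\log v_k)_k$ is balanced, and (6) equals $1$. The error in Lemma 7 is uniform over these $\zeta$. Choosing $\nu$ small enough puts all costs in $[0,1]$ and proves both claims.
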